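```latex
\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,theorem}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\YC}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\rme}{\mathrm{e}}

\begin{document}

\title{Linear control systems whose compact chain control set has arbitrary compact sections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

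\begin{abstract}
A linear control system with compact central subgroup has a unique chain control set, and this set is compact. For each $k$, we construct a system with rational data and trivial central subgroup whose chain control set has every compact subset of $\R^k$ as an affine section. The system can be taken on a Heisenberg group with controls in a product of disks and intervals, on the product of a Heisenberg group and $\R^2$ with controls in a cube, or on a nilpotent group of unrestricted step with a single input. In the first and third classes, the rational sections of rational systems are exactly the effectively compact sets, and there is a fixed system for which membership of rational points in the chain control set is undecidable. The groups used have large dimension.
\end{abstract}

\section{Introduction}

Linear control systems were defined on matrix groups by Markus \cite{Markus} and on arbitrary Lie groups by Ayala and Tirao \cite{AT}, and Jouan \cite{Jouan} showed that they model a large class of nonlinear systems. Da Silva \cite{DS} proved that if the central subgroup of the drift is compact, then there is exactly one chain control set $E$, and it is compact. On Euclidean spaces more is known: Colonius, Santana and Viscovini \cite{CSV} identified $E$ as the sum of the central subspace and the closure of the control set around the origin, so $E$ is convex. Later work on Lie groups treats the chain recurrent set of the drift \cite{DSM} and the uniqueness and boundedness of control sets \cite{DS2}.

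Here we ask how much can be added to the conclusion of \cite{DS}. Its proof solves a finite sequence of linear equations, one for each layer of the nilradical. One might therefore expect a finite description of $E$, at least when there are only two layers or only one input. We show that this fails in both cases. We use three classes of systems, all with trivial central subgroup and with a rank condition that excludes degeneracy:
\begin{itemize}
\item[(I)] systems on Heisenberg groups with stable drift and the ad-rank condition, whose control range is a product of disks and intervals;
\item[(II)] systems on the product of a Heisenberg group and $\R^2$ with stable drift and the ad-rank condition, whose control range is a cube;
\item[(III)] systems on simply connected nilpotent groups with diagonalizable hyperbolic drift and the Lie algebra rank condition, whose control range is $[-1,1]$.
\end{itemize}
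For every $k$, each class contains one system with rational data such that every compact subset of $\R^k$ is, up to scale, the intersection of $E$ with an affine $k$-plane in exponential coordinates. In particular, $E$ need not be semialgebraic, subanalytic, or definable in any o-minimal structure. In classes (I) and (III) we also determine the sets that rational planes cut out of the chain control sets of rational systems. They are exactly the effectively compact sets, and for a suitable fixed system no algorithm decides whether a rational point lies in $E$. In (I) and (II) the derived algebra has dimension one. This is optimal among simply connected nilpotent groups, because $E$ is convex in the abelian case.

Undecidability is known for several related problems. Asarin and Bouajjani \cite{AB} proved it for reachability under arbitrarily small perturbations in piecewise affine systems. Fijalkow et al.\ \cite{F} proved it for discrete-time linear systems whose control range is a finite union of affine subspaces. In those settings the case distinctions of a program are built into the system, whereas here the vector fields are analytic and the control range is convex. For continuous-time Euclidean systems with controls in a cube and a rational diagonal drift, reachability is decidable \cite{DP}. Among discrete groups, the knapsack problem is undecidable in a large power of the integer Heisenberg group, but decidable in the product of one copy with a free abelian group \cite{KLZ}. Finally, an argument of Stoll \cite{Stoll} shows that $E$ is semialgebraic on a two-step group when the control range is a polytope and the drift is a stable dilation (Remark \ref{sharp}).

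Section 2 describes $E$ by bounded trajectories and proves that its rational sections are effectively compact. Section 3 contains the constructions. We first encode a compact set by a linear differential equation together with conditions of the form $\gamma\mu=0$. On the Heisenberg group, the central coordinate is a discounted quadratic cost, and we design a single cost whose minimizers satisfy all these conditions. With one input, we impose the conditions through a triangular polynomial system, whose set of bounded states appears as the intersection of $E$ with the stable subgroup. The last subsection combines these results in the main theorem.

\subsection*{Notations}

Our groups $G$ are connected, simply connected and nilpotent, and we identify them with their Lie algebras $\fg$ by the exponential map. The Heisenberg group $\HH_n$ is $\R^n\times\R^n\times\R$ with the product
$$(x,p,\zeta)(\bar x,\bar p,\bar\zeta)=\Bigl(x+\bar x,\;p+\bar p,\;\zeta+\bar\zeta+\tfrac12\bigl(\langle p,\bar x\rangle-\langle x,\bar p\rangle\bigr)\Bigr).$$
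A dot denotes the derivative in the time $t$. We mostly study the past of a trajectory, and a prime always denotes the derivative in $s=-t$. Conditions on derivatives and controls are meant almost everywhere. A rational box is a product of bounded intervals with rational endpoints.

\section{Preliminaries}

We recall the result of \cite{DS} and derive the restriction that it places on the sections of $E$.

\subsection{Linear control systems}

Under our identification, a linear vector field on $G$ is a derivation $\DC$ of $\fg$, with flow $\varphi_t=\rme^{t\DC}$. It is {\it hyperbolic} if no eigenvalue is purely imaginary or zero, that is, if its central subgroup is trivial. It is {\it stable} if all eigenvalues have negative real part. In the hyperbolic case $\fg=\fg^-\oplus\fg^+$, the sum of the stable and unstable subalgebras, and the corresponding subgroups satisfy $G=G^-G^+$ \cite[Proposition 3.3]{ADZ}.

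Let $\Omega\subset\R^m$ be a compact convex neighborhood of $0$, and let $\UC$ be the set of measurable maps $u:\R\to\Omega$. A {\it linear control system (LCS)} has the form
$$\dot g=\DC g+\sum_{j=1}^mu_j(t)Y_j(g),\qquad u\in\UC,$$
where the $Y_j\in\fg$ are right-invariant vector fields. Its solutions are written $\phi(t,g,u)$. It satisfies the {\it Lie algebra rank condition} if the vectors $\DC^iY_j$, $i\geq0$, generate the Lie algebra $\fg$, and the {\it ad-rank condition} if they span it.

Fix a left-invariant distance $d$. A {\it controlled $(\varepsilon,\tau)$-chain} is a sequence $g_0,\dots,g_n$, $n\geq1$, such that $d(\phi(T_i,g_i,u_i),g_{i+1})<\varepsilon$ for some $T_i\geq\tau$ and $u_i\in\UC$. A {\it chain control set} is a maximal set with the following two properties:
\begin{itemize}
\item[(i)] each of its points lies on a trajectory that stays in the set for all $t\in\R$;
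\item[(ii)] for all $\varepsilon,\tau>0$, there is a controlled $(\varepsilon,\tau)$-chain from any of its points to any of its points.
\end{itemize}

\begin{theorem}[\cite{DS}]\label{source}
An LCS on a connected Lie group with compact central subgroup has exactly one chain control set $E$, and $E$ is compact.
\end{theorem}

The next description is the analogue of one given in \cite{AD} for the bounded control set.

\begin{lemma}\label{bounded}
Let $\DC$ be hyperbolic. Each $u\in\UC$ has exactly one trajectory that is bounded on $\R$, and $E$ is the set of values of these trajectories at $t=0$.
\end{lemma}

\begin{proof}
In coordinates adapted to the lower central series, the system reads $\dot g^i=\DC_{ii}g^i+F^i(g^1,\dots,g^{i-1},u)$, with $\DC_{ii}$ hyperbolic and $F^i$ polynomial. A hyperbolic linear equation with bounded forcing has exactly one bounded solution, so the first claim follows by induction on $i$.

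Every point of $E$ lies on a bounded trajectory, by (i) and compactness. Conversely, suppose $\phi(\R,g,u)$ is bounded. Give $\UC$ the weak* topology. The orbit of $(u,g)$ under the control flow on $\UC\times G$ is relatively compact, so its $\alpha$- and $\omega$-limit sets are nonempty, invariant and chain transitive (see \cite[Chapter 4 and Appendix B]{CK}). Their projections to $G$ satisfy (i) and (ii), and hence lie in $E$ by uniqueness. It follows that $E\cup\phi(\R,g,u)$ satisfies (i) and (ii), and so $g\in E$.
\end{proof}

\begin{remark}\label{reach}
If $\DC$ is stable, then $E$ is the closure of the set reachable from the identity. Indeed, all trajectories are then bounded for $t\geq0$, so reachable points lie in $E$. Conversely, for each $T>0$, a point of $E$ can be written as $\phi(T,h,u)=\phi(T,0,u)\varphi_T(h)$ with $h\in E$, and $\varphi_T(E)$ shrinks to the identity as $T\to\infty$.
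\end{remark}

\subsection{Sections of the chain control set}

An LCS is {\it rational} if, in a given basis of $\fg$, the structure constants, $\DC$ and the $Y_j$ are rational, and $\Omega$ is defined by finitely many polynomial inequalities with rational coefficients.

\begin{definition}
A section of $E$ is a set of the form
$$\{a\in\R^k:\ Z_0+a_1Z_1+\dots+a_kZ_k\in E\},$$
where $Z_0,\dots,Z_k\in\fg$ and $Z_1,\dots,Z_k$ are linearly independent. It is rational if all the $Z_i$ are rational. A compact set $K\subset\R^k$ is effectively compact if some algorithm lists all closed rational boxes disjoint from $K$.
\end{definition}

\begin{proposition}\label{upper}
For a rational LCS with hyperbolic drift, every rational section of $E$ is effectively compact.
\end{proposition}

\begin{proof}
Write the system as $\dot g=F(g,u)$. The map $F$ is a rational polynomial, affine in $u$. Fix a closed rational box $B_0\supset E$. There is an integer $C$ such that every trajectory in $B_0$ satisfies
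$$|g(t+h)-g(t)-hF(g(t),\bar u)|\leq Ch^2,$$
where $\bar u\in\Omega$ is the mean of $u$ on $[t,t+h]$.

For a closed rational box $B\subset\R^k$ and $n\geq1$, let $S(B,n)$ be the following statement: there are $a\in B$ and $g_i\in B_0$, $u_i\in\Omega$ for $|i|\leq n^2$, such that
$$g_0=Z_0+\sum_ja_jZ_j,\qquad |g_{i+1}-g_i-n^{-1}F(g_i,u_i)|\leq Cn^{-2}\quad(-n^2\leq i<n^2).$$
If $B$ meets the section, then $S(B,n)$ holds for all $n$. Conversely, suppose it holds for all $n$. Along a subsequence, the points $a$ converge, the polygons through the $g_i$ converge locally uniformly, and the step functions with values $u_i$ converge weak*. Since $F$ is affine in $u$, the limit curve is a trajectory in $B_0$. By Lemma \ref{bounded}, $B$ meets the section.

Each $S(B,n)$ is a first-order sentence over the real field, so its truth is decidable \cite{Tarski}. We can therefore list the boxes $B$ for which some $S(B,n)$ is false.
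\end{proof}

\section{The main results}

We now prove the converse of Proposition \ref{upper}. In the first three subsections, $K\subset\R^k$ is a fixed effectively compact set. After a rational change of scale and origin, we may assume $K\subset[0,1]^k$.

\subsection{A differential system that recognizes $K$}

We start from the usual encoding of counters by affine maps (compare \cite{KCG}).

\begin{lemma}\label{graph}
There are an integer $d\geq k$, a finite directed graph with a node $v_0$, and a nonempty rational polytope $R_e\subset[0,1]^d\times[0,1]^d$ for each edge $e$, with the following properties.
\begin{itemize}
\item[(a)] The graph has no loops, and any two nodes are joined by at most one edge, counting both directions.
\item[(b)] A point $a\in\R^k$ lies in $K$ if and only if it has an infinite run. This means an infinite directed path $e^0,e^1,\dots$ from $v_0$, together with points $c_0=(a,1,\dots,1),c_1,\dots$ such that $(c_n,c_{n+1})\in R_{e^n}$ for all $n$.
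\end{itemize}
\end{lemma}

\begin{proof}
Consider the following algorithm. In round $n$ it reads one more binary digit of each $a_j$, and so obtains a closed cube of side $2^{-n}$ that contains $a$. It halts if this cube lies in one of the first $n$ listed boxes disjoint from $K$. If $a\in K$, it never halts. If $a\in[0,1]^k\setminus K$, it halts for every choice of binary expansions, because $a$ is interior to a listed box.

By Minsky's theorem \cite{Minsky}, the algorithm can be carried out by a finite program with counters that start at zero. Its instructions increment a counter, decrement it or find it to be zero, read a digit, or halt. Take the instructions as nodes and their possible outcomes as edges. Store the unread part of $a_j$ in the $j$th coordinate of $c$, and store a counter with value $n$ in a further coordinate as $2^{-n}$. Each outcome keeps all coordinates but one fixed, and imposes on that one
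$$\bar c^j=c^j/2,\qquad \bar c^j=2c^j,\qquad \bar c^j=c^j=1,\qquad\mbox{or}\qquad \bar c^j=2c^j-\delta.$$
These correspond to an increment, a decrement, a zero counter, and the digit $\delta\in\{0,1\}$. Let $R_e$ be the set of solutions $(c,\bar c)$ in $[0,1]^{2d}$. This gives (b). To obtain (a), divide each edge into three and give the two new edges the relation $\bar c=c$.
\end{proof}

Attach to each node $v$ a {\it register} $r_v\in\R^{1+d}$. Its first coordinate $\mu_v$ is its {\it mass}. Write $r=(r_v)$, and let $r^a$ be the state with $r_{v_0}=(1,a,1,\dots,1)$ and all other registers zero.

A {\it move} $i\in\{1,\dots,L\}$ consists of an edge $e_i$, say from $v$ to $w$, and a vertex $(b_i,\bar b_i)$ of $R_{e_i}$. Note that $L\geq2$. Let $\Delta_i$ be the vector with $-(1,b_i)$ in register $v$, with $\frac12(1,\bar b_i)$ in register $w$, and with zeros elsewhere. Let $\Gamma$ be the set of pairs $(i,w)$ such that the node $w$ is not an endpoint of $e_i$. For $\beta>0$, consider the conditions
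\begin{equation}\label{machine}
r'=\beta r+\sum_i\gamma_i\Delta_i,\qquad\gamma_i\geq0,\qquad\gamma_ir_w=0\quad\mbox{for }(i,w)\in\Gamma.
\end{equation}

\begin{proposition}\label{sound}
Suppose that a bounded Lipschitz curve $r$ and bounded measurable functions $\gamma_i$ satisfy (\ref{machine}) on $[0,\infty)$, with $r(0)=r^a$. Then $a\in K$.
\end{proposition}

\begin{proof}
Multiply $r$ and the $\gamma_i$ by $\rme^{-\beta s}$. We may then take $\beta=0$ and assume $r(s)\to0$ as $s\to\infty$.

Suppose that at a time $\sigma$ the only nonzero register is $r_v=m(1,c)$, with $m>0$. Let $\bar\sigma\leq\infty$ be the first later time at which $r_v=0$. On $[\sigma,\bar\sigma)$ only moves on edges at $v$ are used. For an edge $e$ joining $v$ and $w$, put
$$F_e(s)=\sum_{i:\,e_i=e}\int_\sigma^s\gamma_i.$$
By Lemma \ref{graph}(a), $\mu_w=F_e/2$ if $e$ leaves $v$, and $\mu_w=-F_e$ if $e$ enters $v$. Hence $F_e>0$ blocks every other edge $\bar e$ at $v$, that is, $F_eF_{\bar e}'=0$. By symmetry $(F_eF_{\bar e})'=0$, so $F_eF_{\bar e}\equiv0$. These functions are nondecreasing, so at most one of them is not identically zero.

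If $\bar\sigma=\infty$, then $r\to0$ forces every $F_e$ to vanish identically. Then $r_v$ is a nonzero constant, a contradiction. So $\bar\sigma<\infty$, and the one edge $e$ that is used leaves $v$, because $\mu_v$ decreases. Put $\theta_i=m^{-1}\int_\sigma^{\bar\sigma}\gamma_i$. The equation $r_v(\bar\sigma)=0$ says that $\sum\theta_i(1,b_i)=(1,c)$. With $\bar c=\sum\theta_i\bar b_i$ we get $(c,\bar c)\in R_e$, and the only nonzero register at time $\bar\sigma$ is $r_w=\frac m2(1,\bar c)$. Repeating the argument produces an infinite run of $a$.
\end{proof}

\begin{remark}\label{step}
Conversely, a step of a run can be performed as follows. Suppose that $r_v(\sigma)=m(1,c)$ is the only nonzero register, and write $(c,\bar c)\in R_e$ as a convex combination $\sum\theta_i(b_i,\bar b_i)$. On an interval $[\sigma,\bar\sigma]$, use only moves on $e$, with
$$\int_\sigma^{\bar\sigma}\rme^{-\beta(s-\sigma)}\gamma_i(s)\,ds=m\theta_i.$$
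Then (\ref{machine}) holds, and the only nonzero register at time $\bar\sigma$ is $r_w=\frac m2\rme^{\beta(\bar\sigma-\sigma)}(1,\bar c)$.
\end{remark}

\subsection{LCSs on Heisenberg groups}

We first realize a quadratic cost as the central coordinate of $\HH_n$. The variable $p$ below satisfies the adjoint equation of the maximum principle.

Let $N$ be a nilpotent $n\times n$ matrix and $Q$ a symmetric one. Let $B,S$ be $n\times m$ matrices, let $h,l\in\R^m$, and put
$$q(x,u)=\tfrac12\langle Qx,x\rangle+\langle x,Su\rangle+\langle h,u\rangle.$$
For a measurable $u:[0,\infty)\to\Omega$, let $x$ be the unique bounded solution of $x'=x+Nx+Bu$, and define
$$p(u)=\int_0^\infty\rme^{-s}\rme^{sN^T}\nabla_xq\,ds,\qquad J(u)=\int_0^\infty\rme^{-2s}q\,ds,\qquad\kappa(u)=\int_0^\infty\rme^{(-2+\mathrm i)s}\langle l,u\rangle\,ds.$$

\begin{lemma}\label{heis}
The equations
\begin{equation}\label{LCS}
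\begin{aligned}
\dot x&=-x-Nx-Bu,\\
\dot p&=-p+N^Tp+Qx+Su,\\
\dot\zeta&=-2\zeta+\langle h,u\rangle+\tfrac12\bigl(\langle Su,x\rangle+\langle Bu,p\rangle\bigr)
\end{aligned}
\end{equation}
define an LCS on $\HH_n$ with stable drift. Its chain control set consists of the points
$$\Bigl(x(0),\ p(u),\ J(u)-\tfrac12\langle x(0),p(u)\rangle\Bigr).$$
Adding the equation $\dot\kappa=(-2+\mathrm i)\kappa+\langle l,u\rangle$ gives an LCS on $\HH_n\times\C$ with stable drift. Its chain control set is obtained by appending $\kappa(u)$ to these points.
\end{lemma}

\begin{proof}
The terms containing $u$ form the right-invariant field of $(-Bu,Su,\langle h,u\rangle)$. The drift is the sum of the derivation $(x,p,\zeta)\mapsto(-x,-p,-2\zeta)$ and the map
$$\mathcal N(x,p,\zeta)=(-Nx,\ Qx+N^Tp,\ 0).$$
This map is nilpotent and skew for the form $\langle p,\bar x\rangle-\langle x,\bar p\rangle$. Hence the drift is a derivation with eigenvalues $-1$ and $-2$.

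Differentiation shows that $z=\zeta+\frac12\langle x,p\rangle$ satisfies $\dot z=-2z+q(x,u)$. The formulas now follow from Lemma \ref{bounded} by variation of constants and the substitution $t=-s$.
\end{proof}

Next we impose linear inequalities through the cost. Let $\LC$ be a finite set of rational affine inequalities $\ell(\xi,\xi')\geq0$ on a list $\xi$ of real variables, and let $R_1>0$. Add to the list a variable $\xi_0$, and multiply the constant term of each $\ell$ by $\xi_0$. Let $C_0\xi+C_1\xi'$ be the vector with entries
\begin{equation}\label{rows}
\xi_0+\xi_0',\qquad\xi_0-\xi_0',\qquad\epsilon\xi_j\quad(j\neq0),\qquad\xi_0-\epsilon\ell(\xi,\xi')\quad(\ell\in\LC).
\end{equation}
The rational number $\epsilon>0$ is chosen so that $|\epsilon\xi_j|\leq1$ and $|\epsilon\ell|\leq1$ whenever all entries of $\xi$ and $\xi'$ are bounded by $R_1$.

Let $M$ be a diagonal matrix of positive integers $M_j$. We apply Lemma \ref{heis} with $x=(\xi,\eta)$, $u=(u_0,u^\xi,u^\eta,\hat u)$ and
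\begin{equation}\label{form}
\begin{aligned}
\xi'&=\xi+Mu^\xi,\\
\eta'&=\eta+C_0\xi+C_1(\xi+Mu^\xi)-u^\eta,\\
q&=u_0+\tfrac12|\eta|^2+q_1(\xi,\hat u).
\end{aligned}
\end{equation}
Thus $N(\xi,\eta)=(0,(C_0+C_1)\xi)$. The entries of $u_0$, $u^\xi$ and $u^\eta$ range over $[-1,1]$. The inputs $\hat u$ and the term $q_1$ will be chosen later. When the factor $\C$ is present, $\langle l,u\rangle$ will be a nonzero linear form in $\hat u$.

\begin{lemma}\label{linear}
The resulting LCS satisfies the ad-rank condition. Moreover:
\begin{itemize}
\item[(a)] If $\eta\equiv0$ and $\xi_0(0)=1$, then $\xi_0\equiv1$ and $\xi$ satisfies $\LC$.
\item[(b)] Let $\xi$ be a Lipschitz curve satisfying $\LC$, with $\xi_0\equiv1$, $|\xi_j|,|\xi_j'|\leq R_1$ and $|\xi_j'-\xi_j|\leq M_j$ for all $j$. Then $(\xi,0)$ is the bounded solution of (\ref{form}) for suitable $u^\xi,u^\eta$. For any $u_0$ and $\hat u$ we then have
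$$p(u)=\Bigl(\int_0^\infty\rme^{-s}\nabla_\xi q_1\,ds,\ 0\Bigr).$$
\end{itemize}
\end{lemma}

\begin{proof}
The input $u_0$ gives the center of $\HH_n$, and $u^\xi,u^\eta$ give all $x$-directions. Applying $\mathcal N$ to $x=(0,\eta)$ gives $p=(0,\eta)$, and applying it again gives $p=((C_0+C_1)^T\eta,0)$. The vector $(C_0+C_1)\xi$ has the entries $2\xi_0$ and $\epsilon\xi_j$, so $C_0+C_1$ is injective and all $p$-directions are obtained. The factor $\C$, if present, is spanned by $1$ and $-2+\mathrm i$. This proves the ad-rank condition.

(a) We have $C_0\xi+C_1\xi'=u^\eta$, so all entries of (\ref{rows}) are at most $1$. The first two give $|\xi_0'|\leq1-\xi_0$, and Gronwall's inequality gives $\xi_0\equiv1$. The last entries then give $\ell\geq0$.

(b) The controls $u^\xi=M^{-1}(\xi'-\xi)$ and $u^\eta=C_0\xi+C_1\xi'$ are admissible. The formula holds because $\nabla_xq=(\nabla_\xi q_1,0)$ lies in $\ker N^T$.
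\end{proof}

Take $\beta=1/5$, and let $\LC_0$ be the following linear conditions on the variables $(r,\gamma)$, where an equation counts as two inequalities:
$$r'=\beta r+\sum_i\gamma_i\Delta_i,\qquad\gamma_i\geq0,\qquad 0\leq r_w^j\leq\mu_w\quad\mbox{for every entry $r_w^j$ of every register.}$$
Under $\LC_0$, the conditions (\ref{machine}) reduce to
\begin{equation}\label{compl}
\gamma_i\mu_w=0\qquad\mbox{for }(i,w)\in\Gamma.
\end{equation}

For $a\in K$ we construct a particular solution, which we call a {\it pulse solution}. Fix a Lipschitz function $\chi\geq0$, supported within distance $1/1600$ of $\pi/2$, with $\int\rme^{-\beta s}\chi\,ds=1$. Start at $r^a$, and let $m$ be the mass of the nonzero register at time $n\pi$. If $m<1$, put $\gamma=0$ on $[n\pi,(n+1)\pi]$. Otherwise, perform the next step of an infinite run on that interval, as in Remark \ref{step}, with $\gamma_i(s)=m\theta_i\chi(s-n\pi)$.

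Since $\rme^{\pi/5}<2$, we always have $m<2$. Each register is at all times a nonnegative multiple of some $(1,c)$ with $c\in[0,1]^d$. Hence a pulse solution satisfies $\LC_0$ and the following:
\begin{itemize}
\item[(P1)] all entries of $r$, $\gamma$, $r'$ and $\gamma'$ are bounded by an integer $R$ independent of $a$;
\item[(P2)] $\gamma(s)=0$ when $|\cos s|>1/1600$;
\item[(P3)] for $(i,w)\in\Gamma$ and $n\geq0$, one of $\gamma_i$, $\mu_w$ vanishes on all of $[n\pi,(n+1)\pi]$.
\end{itemize}

It remains to impose (\ref{compl}) through $q_1$. The product $\gamma_i\mu_w$ cannot serve as the cost, because it may be negative when $\LC_0$ is violated. With disks in the control range there is a simple substitute.

\begin{theorem}\label{disk}
The set $K$ is a rational section of the chain control set of a rational system of class (I).
\end{theorem}

\begin{proof}
Choose a rational $c\in(0,1/(2R))$ such that $\sqrt{1-c^2}$ is rational. Let $\xi$ consist of $\xi_0$, $r$, $\gamma$ and one variable $\rho$ for each $(i,w)\in\Gamma$. For each such pair, put
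$$P_\pm=\bigl(c(\gamma_i\pm\mu_w),\ \rho\bigr)\in\R^2,$$
and introduce two inputs $\hat u_\pm$ in the closed unit disk. Take $\LC=\LC_0$ and
$$q_1=\sum_{\Gamma,\pm}\Bigl(\tfrac12|P_\pm|^2-\langle P_\pm,\hat u_\pm\rangle\Bigr)=\sum_{\Gamma,\pm}\Bigl(\tfrac12|P_\pm-\hat u_\pm|^2-\tfrac12|\hat u_\pm|^2\Bigr).$$
Then $J(u)\geq\zeta_0:=-(1+|\Gamma|)/2$. Equality holds exactly when
\begin{equation}\label{equal}
u_0=-1,\qquad\eta=0,\qquad P_\pm=\hat u_\pm,\qquad|P_\pm|=1.
\end{equation}
Define $x^a$ by $\xi_0=1$, $r=r^a$, $\gamma=0$, $\rho=\sqrt{1-c^2\mu_w^2}$ and $\eta=0$. The initial masses are $0$ or $1$, so $a\mapsto x^a$ is rational, affine and injective. We claim that $(x^a,0,\zeta_0)\in E$ if and only if $a\in K$.

If this point lies in $E$, Lemma \ref{heis} gives a control with $x(0)=x^a$ and $J(u)=\zeta_0$. So (\ref{equal}) holds. Lemma \ref{linear}(a) gives $\LC_0$, and
$$4c^2\gamma_i\mu_w=|P_+|^2-|P_-|^2=0.$$
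By Proposition \ref{sound}, $a\in K$.

If $a\in K$, take a pulse solution and put $\xi_0=1$ and $\rho=\sqrt{1-c^2(\gamma_i+\mu_w)^2}$. By (P1) and (P3), we have $|P_\pm|=1$ and $\rho\geq\sqrt3/2$, so $\rho'$ is bounded independently of $a$. Thus $R_1$ and $M$ can be chosen, independently of $a$, so that Lemma \ref{linear}(b) applies. Take $u_0=-1$ and $\hat u_\pm=P_\pm$. Then $J(u)=\zeta_0$ and $\nabla_\xi q_1=0$, so $p(u)=0$. Hence $(x^a,0,\zeta_0)\in E$.
\end{proof}

This cost confines $P_\pm$ to the extreme points of a disk. For a polytope it would confine a continuous curve to a finite set, which is of no use. For the cube we use instead a variational problem whose minimizers choose a sign freely in each period.

Fix $\nu>2$ and put $f(s)=\nu\cos s$. For an integer $V$, let $\YC$ be the set of bounded Lipschitz functions $y$ on $[0,\infty)$ with $|y'-y|\leq V$. We minimize
$$I_\nu(y,\alpha_1,\alpha_2)=\frac12\int_0^\infty\rme^{-2s}\Bigl(y^2-\alpha_1(y+f)-\alpha_2(y-f)\Bigr)ds$$
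over $y\in\YC$ and measurable $\alpha_1,\alpha_2$ with values in $[-1,1]$.

\begin{lemma}\label{bits}
For all sufficiently large $V$, there is a minimizer with $y\geq0$, and every minimizer has the following properties.
\begin{itemize}
\item[(a)] $|y|\leq1$ everywhere, $y=0$ where $|f|\geq2$, and $|y|=1$ where $|f|\leq1/16$.
\item[(b)] Replacing $(y,\alpha_1,\alpha_2)$ by $(-y,-\alpha_2,-\alpha_1)$ on any collection of intervals $[n\pi,(n+1)\pi]$ gives a minimizer.
\item[(c)] $\int_0^\infty\rme^{-s}\bigl(y-\frac12(\alpha_1+\alpha_2)\bigr)ds=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Minimizing pointwise over $\alpha_1,\alpha_2$ reduces the problem to minimizing $\int\rme^{-2s}U(s,y)\,ds$, where
$$U(s,y)=\tfrac12y^2-\max\{|y|,|f|\}=\min\Bigl\{\tfrac12y^2-|f|,\ \tfrac12(1-|y|)^2-\tfrac12\Bigr\}.$$
Elements of $\YC$ satisfy $|y|\leq V$ and $|y'|\leq2V$, so a minimizer exists by the Arzel\`a--Ascoli theorem. The set $\YC$ is closed under negation, maxima, minima and continuous concatenation. It contains every $(V-1)$-Lipschitz function with values in $[-1,1]$. In particular, $|y|$ is a minimizer whenever $y$ is, so in (a) we may assume $y\geq0$. We take $V\geq8\nu+1$.

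(a) Put $\psi=\min\{1,\max\{0,2-|f|\}\}\in\YC$. The function $U(s,\cdot)$ is strictly increasing on $[1,\infty)$, and on $[0,\infty)$ if $|f|\geq1$. Comparing $y$ with $\min\{y,\psi\}$ therefore gives $y\leq\psi$. This proves the first two assertions.

Where $|f|\leq1/4$, the first term in the minimum defining $U$ is at least $-1/4$. The second decreases from $0$ to $-1/2$ on $[0,1]$ and equals $-3/8$ at $1/2$. So at these times $-1/2\leq U\leq0$ on $[0,1]$, and
\begin{equation}\label{compare}
U(s,y)>U(s,\bar y)\qquad\mbox{if }\ 0\leq y<\bar y\ \mbox{ and }\ \tfrac12\leq\bar y\leq1.
\end{equation}
The set $\{1/8\leq|f|\leq1/4\}$ meets $[n\pi,(n+1)\pi]$ in two intervals, each of length at least $1/(8\nu)$. We claim that each contains a point where $y\geq1/2$. If not, replace $y$ by its maximum with the trapezoid of height $1$ and slopes $\pm(V-1)$ based on that interval. On the two ramps $U$ increases by at most $1/2$, and on the top it decreases by at least $1/8$. The cost changes by at most
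$$\rme^{-2n\pi}\left(\frac1{V-1}-\frac{\rme^{-2\pi}}8\Bigl(\frac1{8\nu}-\frac2{V-1}\Bigr)\right).$$
For large $V$ this is negative for all $n$, which proves the claim.

Between the two points just found, replace $y$ by $\max\{y,\bar y\}$, where
$$\bar y=\max\bigl\{\tfrac12,\min\{1,\tfrac32-8|f|\}\bigr\}.$$
The result lies in $\YC$, because $\bar y=1/2\leq y$ at both points. By (\ref{compare}) and minimality, $y\geq\bar y$ between them. Hence $y=1$ where $|f|\leq1/16$.

(b) The replacement preserves the integrand, and $y(n\pi)=0$ by (a).

(c) Let $n\geq1$. Choose a smooth $\vartheta$ with values in $[0,1]$ that equals $1$ on $[0,n\pi]$, drops to $0$ within the neighborhood of $n\pi$ where $y=0$, and vanishes afterwards. Adding $\delta\vartheta\rme^s$ to $y$ changes $y'-y$ by $\delta\vartheta'\rme^s$. So the sum lies in $\YC$ for small $\delta$ of either sign. Differentiating $I_\nu$ in $\delta$, with $\alpha_1,\alpha_2$ fixed, gives
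$$\int_0^\infty\rme^{-s}\vartheta\,\bigl(y-\tfrac12(\alpha_1+\alpha_2)\bigr)ds=0.$$
Now let $n\to\infty$.
\end{proof}

\begin{theorem}\label{cube}
The set $K$ is a section, not necessarily rational, of the chain control set of a rational system of class (II).
\end{theorem}

\begin{proof}
Fix $V$ such that Lemma \ref{bits} holds for $\nu=3$ and $\nu=100$. Let $\xi$ consist of $\xi_0$, $r$, $\gamma$ and the following {\it sign variables}: one variable $y_*$ with $\nu=100$, and one variable $y_{iw}$ with $\nu=3$ for each $(i,w)\in\Gamma$. Each sign variable has $M_j=V$ and two inputs $\alpha_1,\alpha_2\in[-1,1]$ of its own. Let $\LC$ consist of $\LC_0$ and
\begin{equation}\label{gates}
\gamma_i\leq Ry_*,\qquad\gamma_i\leq R(1+y_{iw}),\qquad\mu_w\leq R(1-y_{iw})\qquad\mbox{for }(i,w)\in\Gamma.
\end{equation}
Take $R_1=R+V+1$, and $M_j=2R_1$ for the other variables. Summing over the sign variables, put
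$$q_1=\sum\tfrac12\bigl(y^2-(\alpha_1+\alpha_2)y\bigr),\qquad\langle l,u\rangle=\sum\tfrac\nu2(\alpha_2-\alpha_1).$$
For the resulting system on $\HH_n\times\C$,
\begin{equation}\label{total}
J(u)+\operatorname{Re}\kappa(u)=\int_0^\infty\rme^{-2s}\bigl(u_0+\tfrac12|\eta|^2\bigr)ds+\sum I_\nu\ \geq\ m_0:=-\tfrac12+\sum\min I_\nu.
\end{equation}
Fix a minimizer with $y\geq0$ for each sign variable. Let $\kappa_0$ be the value of $\kappa$ for these minimizers, and put $\zeta_0=m_0-\operatorname{Re}\kappa_0$. Define $x^a$ by $\xi_0=1$ and $r=r^a$, with all other entries zero. We claim that $(x^a,0,\zeta_0,\kappa_0)\in E$ if and only if $a\in K$.

If this point lies in $E$, some control with $x(0)=x^a$ gives equality in (\ref{total}). Then $\eta\equiv0$, so $\LC$ holds, and every sign variable is a minimizer. Let $(i,w)\in\Gamma$ and suppose $\gamma_i(s)>0$. Then $y_*(s)\neq0$, so $|\cos s|<1/50$ by Lemma \ref{bits}(a). Since $3/50<1/16$, the same lemma gives $|y_{iw}(s)|=1$. By (\ref{gates}), $y_{iw}(s)=1$ and $\mu_w(s)=0$. Thus (\ref{compl}) holds, and $a\in K$ by Proposition \ref{sound}.

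If $a\in K$, take a pulse solution and the fixed minimizers. By Lemma \ref{bits}(b), we may reverse the sign of $y_{iw}$ on each interval $[n\pi,(n+1)\pi]$ on which $\gamma_i\equiv0$. The first inequality in (\ref{gates}) holds by (P1), (P2) and Lemma \ref{bits}(a). The other two hold by (P1) and (P3): on each interval, either $\gamma_i=0$ and $-1\leq y_{iw}\leq0$, or $\mu_w=0$ and $0\leq y_{iw}\leq1$.

Apply Lemma \ref{linear}(b) with $u_0=-1$. Equality holds in (\ref{total}). The sign reversals preserve $\alpha_2-\alpha_1$, so $\kappa(u)=\kappa_0$, and hence $J(u)=\zeta_0$. Finally, $p(u)=0$ by Lemma \ref{bits}(c). So the point lies in $E$.
\end{proof}

\subsection{LCSs with a single input}

A triangular polynomial system lifts to an LCS on a nilpotent group, as in \cite{Jouan}. The lift has many additional coordinates, which in general record further information about the past. We order the decay rates so that all of them are unstable. On bounded trajectories they can then be made to vanish by switching off the future control.

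\begin{lemma}\label{lift}
Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ have positive rational entries. Let $Y$ be a vector field on $\R^n$ whose $j$th component is a rational polynomial in the variables $X_l$ with $\lambda_l>\lambda_j$. Let $\mathcal R$ be the set of initial values of the solutions of
\begin{equation}\label{cascade}
X'=\Lambda X+uY(X),\qquad|u|\leq1,
\end{equation}
that are bounded on $[0,\infty)$. Then there is a rational system of class (III) for which $\fg^-$ is abelian, is identified with a rational subspace of $\R^n$, and satisfies $E\cap\fg^-=\mathcal R$.
\end{lemma}

\begin{proof}
Call $X_l$ {\it faster} than $X_j$ if $\lambda_l>\lambda_j$. Going from the fastest variables to the slowest, give $X_j$ a positive integer weight larger than the weighted degree of the $j$th component of $Y$. Let $\fn$ be the space of polynomial vector fields whose $j$th component involves only faster variables and has weighted degree less than the weight of $X_j$, for every $j$. These fields lower the weighted degree, so $\fn$ is a finite-dimensional nilpotent Lie algebra. Its simply connected group consists of the maps $X\mapsto X+W(X)$ with $W\in\fn$.

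The formula $\varphi_t(g)=\rme^{-t\Lambda}\circ g\circ\rme^{t\Lambda}$ defines a flow of automorphisms of this group. Its derivation is
$$\DC(X^\alpha\partial_j)=\bigl(\langle\alpha,\lambda\rangle-\lambda_j\bigr)X^\alpha\partial_j.$$
The eigenvalue is negative for $\alpha=0$ and positive otherwise.

Let $\fg$ be the smallest $\DC$-invariant subalgebra containing $Y$. It is a rational subspace of $\fn$, and the LCS on $G$ with drift $\DC$ and control field $-Y$ is rational and of class (III). The subgroup $G^-$ consists of translations, and $G^+$ fixes the origin. The map $g\mapsto g(0)$ sends trajectories of the LCS to solutions of (\ref{cascade}), with $s=-t$. Hence $E\cap\fg^-\subset\mathcal R$.

Conversely, let $X\in\mathcal R$ correspond to a control $u$, regarded as a function of $t\leq0$. Extend $u$ by zero for $t>0$, and let $g\in E$ be the value at $t=0$ of its bounded trajectory. By triangularity, (\ref{cascade}) has only one bounded solution for this control, so $g(0)=X$. Write $g=g^-g^+$ with $g^\pm\in G^\pm$. For $t\geq0$ the trajectory is $\varphi_t(g^-)\varphi_t(g^+)$, which is bounded only if $g^+$ is the identity. So $g$ is the translation by $X$, and $X\in E\cap\fg^-$.
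\end{proof}

\begin{theorem}\label{single}
The set $K$ is a rational section of the chain control set of a rational system of class (III).
\end{theorem}

\begin{proof}
We may assume that $K$ has nonempty interior, since $K$ is a rational slice of the effectively compact set $(K\times\{0\})\cup([0,1]^k\times[\frac12,1])$.

Put $\be=1/(20L)$. On the variables $X=(y_1,y,r,z)$, consider the system
\begin{equation}\label{one}
y_1'=3y_1+18Lu,\qquad y'=2y+y_1,\qquad r'=\beta r+\sum_i\gamma_i\Delta_i,\qquad z'=\tfrac\beta2z+\Phi.
\end{equation}
To define $\gamma_i$ and $\Phi$, we write $y'$ for $2y+y_1$ and $y''$ for $4y+5y_1+18Lu$. For $1\leq i\leq L$, put
$$F_i=(y-i)^2+(y')^2-i^2,\qquad P_i(y,y')=\prod_{j\neq i}F_j,$$
$$\gamma_i=\frac{P_i(y,y')}{i\,P_i(2i,0)}\,(y''+y-i),\qquad\Phi=\prod_iF_i^2+\sum_{(i,w)\in\Gamma}P_i^2\,|r_w|^2.$$
The circles $F_i=0$ in the $(y,y')$-plane meet only at the origin, so $P_i(2i,0)\neq0$. The system is polynomial, rational and affine in $u$.

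\medskip
{\bf Claim:} The system (\ref{one}) has a bounded solution starting at $X^a=(0,0,r^a,0)$ if and only if $a\in K$.
\medskip

We first compute $\gamma_i$ along a solution for which $(y,y')$ stays in the union of the circles. At the origin and off the $i$th circle, $P_i=0$. At almost every time spent on the $i$th circle,
$$0=F_i'=2y'(y''+y-i).$$
So $\gamma_i=0$ unless $(y,y')=(2i,0)$. At almost every time spent at that point, $y''=0$ and $\gamma_i=1$. Thus $\gamma_i$ is the indicator function of the times spent at $(2i,0)$.

A bounded solution satisfies $z(0)=-\int_0^\infty\rme^{-\beta s/2}\Phi\,ds$. If it starts at $X^a$, then $\Phi\equiv0$. Hence it stays on the circles and satisfies (\ref{machine}), so $a\in K$ by Proposition \ref{sound}.

Conversely, let $a\in K$. Suppose that at time $\sigma$ we have $y=y'=0$ and the only nonzero register has mass $1$. Let $e$ be the next edge of an infinite run. For each move $i$ on $e$ in turn, go once around the $i$th circle along a time translate of $y=i(1-\cos s)$. Pause at $(2i,0)$ until $\int\rme^{-\beta(s-\sigma)}\gamma_i\,ds=\theta_i$, as required in Remark \ref{step}.

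Put $T=\beta^{-1}\log2$. While $s-\sigma\leq T$ the exponential is at least $1/2$, so the pause lasts at most $2\theta_i$. The whole tour therefore lasts at most $2\pi L+2<T$. Wait at the origin until time $\sigma+T$. The step has now been performed, and the mass is again $1$.

Repeating this gives a bounded solution with $\Phi\equiv0$ and $z\equiv0$. Its control is admissible, since
$$18L|u|=|y''-5y'+6y|\leq L+5L+12L.$$
This proves the claim.

\medskip
The rates $\lambda_j$ in (\ref{one}) are $3>2>\beta>\beta/2$, and the remaining terms of each equation involve only $u$ and faster variables. We make the drift diagonal by changing the variables in this order. Suppose that the faster variables have been treated, and that the drift of $X_j$ is $\lambda_jX_j+\sum c_\alpha X^\alpha$. Replace $X_j$ by
$$X_j-\sum\frac{c_\alpha}{\langle\alpha,\lambda\rangle-\lambda_j}X^\alpha.$$
The denominators are positive, and the new variable has drift $\lambda_j$ times itself. Every monomial that occurs contains one of the first two variables, because $\gamma_i$ and $\Phi$ vanish when $y_1=y=0$. So this rational change of variables fixes each $X^a$, and it brings (\ref{one}) to the form (\ref{cascade}).

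By Lemma \ref{lift} and the claim, $X^a\in E\cap\fg^-$ exactly when $a\in K$. Since $K$ has nonempty interior, the whole plane $\{X^a:a\in\R^k\}$ lies in $\fg^-$. Thus $K$ is a rational section of $E$.
\end{proof}

\subsection{Universality of the chain control set}

We can now state the main result. All the systems in it have trivial central subgroup, so Theorem \ref{source} applies to them.

\begin{theorem}\label{main}
For the classes (I), (II) and (III) of the introduction, the following hold.
\begin{itemize}
\item[(a)] For every $k\geq1$, each class contains a rational system such that every compact subset of $\R^k$ is a section of its chain control set. This chain control set is not definable in any o-minimal expansion of the real field.
\item[(b)] In each of the classes (I) and (III), the sets that occur as rational sections of chain control sets of rational systems are exactly the effectively compact sets.
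\item[(c)] Each of the classes (I) and (III) contains a rational system for which no algorithm decides whether a given rational point lies in the chain control set.
\end{itemize}
\end{theorem}

\begin{proof}
Part (b) follows from Proposition \ref{upper} and Theorems \ref{disk} and \ref{single}.

For the other parts, note that the intersection of a computable decreasing sequence of finite unions of closed rational boxes is effectively compact. Indeed, a closed box misses the intersection exactly when it misses some term.

(a) Let $B_1,B_2,\dots$ be a computable list of the open rational boxes in $\R^k$. Let $K_*\subset[0,1]^{k+1}$ consist of the points
$$\Bigl(a,\ \sum_{n\geq1}2\delta_n3^{-n}\Bigr),\qquad a\in[0,1]^k,\quad\delta_n\in\{0,1\},\quad a\notin B_n\mbox{ whenever }\delta_n=1.$$
Imposing these conditions only on the first $n$ ternary digits gives a sequence as above, so $K_*$ is effectively compact. By Theorems \ref{disk}, \ref{cube} and \ref{single}, it is a section of $E$ for a rational system in each class.

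Given any compact $A\subset[0,1]^k$, set $\delta_n=1$ exactly when $B_n\cap A=\emptyset$. The corresponding slice of $K_*$ is $A$. Changing scale and origin gives all compact subsets of $\R^k$. In particular, some line meets $E$ in a Cantor set, whereas a definable subset of a line is a finite union of points and intervals.

(c) Let $H$ be a computably enumerable, undecidable set of positive integers. The set
$$K=[0,1]\setminus\bigcup_{n\in H}\bigl(\tfrac342^{-n},\tfrac542^{-n}\bigr)$$
is effectively compact. By (b), there are a rational system and rational vectors $Z_0,Z_1$ such that $Z_0+2^{-n}Z_1\in E$ if and only if $n\notin H$.
\end{proof}

By Remark \ref{reach}, the statements for classes (I) and (II) also apply to the closure of the set reachable from the identity.

\begin{remark}\label{sharp}
Two further restrictions rule out such examples.

If $G$ is abelian and $\DC$ is hyperbolic, convex combinations of bounded trajectories are bounded trajectories, so $E$ is convex by Lemma \ref{bounded}. Hence the derived algebra in (I) and (II) is as small as possible.

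If $G$ has step two, $\Omega$ is a polytope, and $\DC$ is stable with $\DC Y_j=-Y_j$ for all $j$, then $E$ is semialgebraic. The argument is that of Stoll \cite{Stoll}. The curve $\varphi_{-t}(g(t))$ solves the driftless system in the time $\rme^t$. By Remark \ref{reach}, $E$ is therefore the closure of the set of products
$$\exp(t_1W_1)\cdots\exp(t_nW_n),\qquad t_i\geq0,\quad\sum t_i\leq1,$$
where each $W_i$ is the field given by a vertex of $\Omega$. In step two, the product is jointly affine in the parameters attached to any one vertex. If that vertex occurs more than $\dim G+1$ times, these parameters can be varied until one of them vanishes, keeping the product and $\sum t_i$ fixed. So boundedly many factors suffice.
\end{remark}

\begin{remark}
We do not know whether parts (b) and (c) of Theorem \ref{main} hold for class (II), since the numbers $\zeta_0$ and $\kappa_0$ in Theorem \ref{cube} come from a variational problem and are not known to be rational. We also do not know whether a single input suffices on a Heisenberg group. The dimensions of our groups depend on the program in Lemma \ref{graph}, and we have not tried to minimize them.
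\end{remark}

\end{document}
```

Typographical correction: the second paragraph of the proof of Theorem 3.10 should begin `Put $\beta=1/(20L)$.`
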